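# On the Total Bias of Finite-Particle Dynamics for Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** For entropy-regularized zero-sum games on $\mathbb R^d$, Cai, Mitra, Wang and Wibisono bound the KL divergence between the whole finite-particle min-max Langevin system and independent equilibrium samples. Their bound does not depend on the number of particles $N$. We ask whether this total bias can tend to zero. For the min-max Langevin dynamics we prove that it cannot, unless the game satisfies an explicit identity under which the bias is zero for every $N$. We then show that it does tend to zero when the particles equilibrate one at a time, in random order. If each particle interacts with $\Delta$ opponents, the total bias falls from $\Omega(N/\Delta)$ to $O(Nd^2/\Delta^2)$, and this rate is sharp on every regular interaction graph. The upper bound follows from a theorem on arbitrary networks of zero-sum games: the stationary law of the logit dynamics differs from the product of the equilibrium strategies only at *fourth* order in the interaction. No weak-coupling condition is needed.

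## 1 Introduction

A mixed strategy over a continuous action set is usually represented by a population of particles. Consider the game
$$\min_{\rho^X}\max_{\rho^Y}\ \mathbb E_{\rho^X\otimes\rho^Y}[V]+\tau\int\rho^X\log\rho^X-\tau\int\rho^Y\log\rho^Y,\tag{1}$$
where $V:\mathbb R^d\times\mathbb R^d\to\mathbb R$ is smooth and strongly convex-strongly concave, with condition number $\kappa$. Its equilibrium $(\bar\nu^X,\bar\nu^Y)$ is the unique solution of
$$\bar\nu^X(x)\propto e^{-\mathbb E_{\bar\nu^Y}[V(x,Y)]/\tau},\qquad \bar\nu^Y(y)\propto e^{\mathbb E_{\bar\nu^X}[V(X,y)]/\tau}.$$
An ideal population of $N$ particles per player has law $\bar\nu^{\mathbf Z}=(\bar\nu^X)^{\otimes N}\otimes(\bar\nu^Y)^{\otimes N}$. We call the KL divergence of a stationary particle system from $\bar\nu^{\mathbf Z}$ its *total bias*.

Cai et al. (2025) show that the min-max Langevin dynamics has total bias $O(\kappa^4d)$. Hence one particle is nearly an equilibrium sample when $N$ is large. The bound does not say that all the particles together are nearly independent samples. For minimization problems one would not expect this, because interaction changes the Gaussian fluctuations of the empirical measure. In a zero-sum game, however, the two ends of each interaction pull in opposite directions. This suggests a question:

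> *Can the total bias of a particle system for the game (1) tend to zero? If so, how many opponents must each particle see?*

**Related work.** For mean-field diffusions, the sharp rate for the KL divergence of $k$ out of $N$ particles from the product law is $k^2/N^2$ (Lacker, 2021). It holds uniformly in time under a smallness condition on the interaction (Lacker and Le Flem, 2022; Arnese and Lacker, 2026). This gives asymptotic independence for $k=o(N)$, the range found for Gibbs measures by Ben Arous and Zeitouni (1999). On a network with interaction strengths $A_{ij}$, bounds for the full law are of second order, $\sum_{i,j}A_{ij}^2$ (Lacker, Mukherjee and Yeung, 2024; see Lacker, Yeung and Zhou, 2024, for diffusions). For zero-sum interactions we obtain $k/N^2$ and $\sum_i(\sum_jA_{ij}^2)^2$. We know of no earlier bounds of these orders.

For minimization, Sharrock et al. (2026) correct the particle Gibbs measure so that the one-particle KL error is $O(N^{-4})$. That improvement concerns one marginal, not the joint law. Without convexity, the mean-field min-max Langevin dynamics is locally stable (Seo et al., 2026; Wang and Chizat, 2026) but can cycle (Mourrat and Pillaud-Vivien, 2026).

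The one-at-a-time dynamics is the logit dynamics of Blume (1993). Its stationary law is explicit for potential games and for special examples such as matching pennies (Auletta et al., 2013). Its mean-field limit is the best-response flow (Lascu et al., 2023).

Our proof borrows four ideas: the relative entropy method (Yau, 1991), the invariance of a Gaussian under a skew drift (Hwang et al., 1993), Lyapunov functions for zero-sum best-response flows (Hofbauer and Hopkins, 2005), and subtracting the solution of the linearized stochastic equation before making an energy estimate (Da Prato and Debussche, 2002).

### 1.1 Problem Setting

Place the particles $x^1,\dots,x^N$ and $y^1,\dots,y^N$ on the two sides of a $\Delta$-regular bipartite graph $G$. Write $i\sim j$ when $x^i$ and $y^j$ are adjacent. Cai et al. treat the complete graph, $\Delta=N$.

**(1) The simultaneous dynamics.** This is the min-max Langevin dynamics on $G$:
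$$\begin{aligned}dX^i_t&=-\frac1\Delta\sum_{j:\,i\sim j}\nabla_xV(X^i_t,Y^j_t)\,dt+\sqrt{2\tau}\,dW^{X,i}_t,\\ dY^j_t&=\frac1\Delta\sum_{i:\,i\sim j}\nabla_yV(X^i_t,Y^j_t)\,dt+\sqrt{2\tau}\,dW^{Y,j}_t.\end{aligned}\tag{2}$$

> **Main Result 1.** For each game, the total bias of (2) is either zero on every graph or $\Omega(N/\Delta)$ on every graph (Theorem 1).

**(2) The asynchronous dynamics.** Give each particle an independent Poisson clock of rate one. When a clock rings, freeze the other particles and let this one follow (2) until it equilibrates. Equivalently, redraw it from its regularized best response:
$$x^i\sim\frac1Z\exp\Big(-\frac1{\tau\Delta}\sum_{j:\,i\sim j}V(\cdot,y^j)\Big),\qquad y^j\sim\frac1{Z'}\exp\Big(\frac1{\tau\Delta}\sum_{i:\,i\sim j}V(x^i,\cdot)\Big).\tag{3}$$

> **Main Result 2.** Once $\Delta\ge\mathrm{poly}(\kappa)\,d$, the dynamics (3) converges exponentially fast up to a total bias $\mathrm{poly}(\kappa)\,Nd^2/\Delta^2$ (Corollary 3). This is a special case of a bound for networks of zero-sum games, which also covers finite games (Theorem 2).

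> **Main Result 3.** For a quadratic game, the total bias of (3) is $\Omega(Nd^2/\Delta^2)$ on every regular graph with $\Delta\ge d$ (Theorem 5). So $\Delta\gg d\sqrt N$ is the exact worst-case condition for the total bias to vanish.

**Organization.** Section 2 fixes notation and assumptions. Sections 3 and 4 state the results for the two dynamics, and Section 5 discusses their limits. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Notation and Definitions

We write $\mu(\phi)=\int\phi\,d\mu$. The letters $c,C$ denote positive absolute constants unless stated otherwise, and they may change between lines. For a signed measure $\gamma$ of mass zero on a metric space, set
$$\|\gamma\|_*=\sup\{\gamma(\phi):\mathrm{Lip}(\phi)\le1\}.$$

A real random variable $U$ is *$\theta$-sub-Gaussian* if $\mathbb Ee^{\lambda U}\le e^{\lambda^2\theta^2/2}$ for all real $\lambda$. A distribution $\pi$ is *concentrated* if $\phi-\pi(\phi)$ is $\mathrm{Lip}(\phi)$-sub-Gaussian under $\pi$ for every Lipschitz $\phi$. Every $1$-strongly log-concave distribution is concentrated. By Hoeffding's lemma, so is every distribution on a space of diameter at most $2$.

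We use standard entropy inequalities (Boucheron et al., 2013), in particular
$$\mu(\phi)\le\mathsf{KL}(\mu\|\pi)+\log\pi(e^\phi).\tag{4}$$
If $\pi$ is concentrated and $\pi(f)=0$, then (4) and the bound $\mathrm{Var}_\pi(\phi)\le\mathrm{Lip}(\phi)^2$ give
$$\|\mu-\pi\|_*^2\le2\,\mathsf{KL}(\mu\|\pi),\qquad\|f\pi\|_*\le\|f\|_{L^2(\pi)}.\tag{5}$$

### 2.2 Assumptions

The first assumption is that of Cai et al.

**Assumption 1.** $V$ is $C^4$, with $\nabla^2_{xx}V\succeq\alpha I$, $-\nabla^2_{yy}V\succeq\alpha I$ and $\|\nabla^2V\|_{\rm op}\le L$, where $\alpha>0$. Put $\kappa=L/\alpha$.

Our main theorem concerns *networks of zero-sum games* (Daskalakis and Papadimitriou, 2009). Each site $i\in[n]$ has a Polish action space with a metric $\mathsf d$ and a reference measure $dx$. The pair costs are continuous, grow at most quadratically, and satisfy
$$V_{ij}(x,y)=-V_{ji}(y,x),\qquad V_{ii}=0.$$
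The temperature is absorbed into $V_{ij}$. The best response of site $i$ to a profile $\mu=(\mu_j)$ of distributions with finite second moments is
$$\Phi_i(\mu)\propto\exp\Big(-\sum_j\int V_{ij}(x,y)\,\mu_j(dy)\Big)dx.$$
In the asynchronous dynamics, each $z_i$ is redrawn at rate one from $\Phi_i(\delta_z)$, where $\delta_z=(\delta_{z_j})_j$.

**Assumption 2.**

1. There is a symmetric nonnegative matrix $A$, with row sums at most some $\beta\ge1$, such that
$$|V_{ij}(x,y)-V_{ij}(x',y)-V_{ij}(x,y')+V_{ij}(x',y')|\le A_{ij}\,\mathsf d(x,x')\,\mathsf d(y,y').$$
2. Every best response is well defined and concentrated.
3. There is an equilibrium $\nu_i=\Phi_i(\nu)$, with $\iint\mathsf d^2\,d\nu_i\,d\nu_i\le D$ for all $i$ and some $D\ge1$.

We put $\sigma_i^2=\sum_jA_{ij}^2$, and also write $\nu$ for $\bigotimes_i\nu_i$. The total interaction $\beta$ felt by a site may be arbitrarily large.

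## 3 Analysis of the Simultaneous Dynamics

The system (2) is the one-particle min-max Langevin dynamics for $\frac1\Delta\sum_{i\sim j}V(x^i,y^j)$, a payoff that again satisfies Assumption 1. By Cai et al., it has a unique stationary law $\rho^{\rm sim}_\infty$, with finite second moment.

Define the doubly centered payoff
$$\bar V(x,y)=V(x,y)-\mathbb E[V(x,Y)]-\mathbb E[V(X,y)]+\mathbb E[V(X,Y)],\qquad(X,Y)\sim\bar\nu^X\otimes\bar\nu^Y.$$
Let $\mathcal L_Xf=\nabla\cdot(\bar\nu^X\nabla f)/\bar\nu^X$ act on the variable $x$, and define $\mathcal L_Y$ likewise. Set
$$\mathcal R=\mathcal L_X\bar V-\mathcal L_Y\bar V.$$

**Theorem 1.** *Suppose Assumption 1 holds. If $\mathcal R\equiv0$, then $\rho^{\rm sim}_\infty=\bar\nu^{\mathbf Z}$ for every $N$ and $G$. Otherwise there is $c_V>0$, depending only on $V$ and $\tau$, such that for every $N$ and $G$,*
$$\frac{2\tau}{\alpha}\,\mathsf{KL}(\rho^{\rm sim}_\infty\|\bar\nu^{\mathbf Z})\ \ge\ W_2(\rho^{\rm sim}_\infty,\bar\nu^{\mathbf Z})^2\ \ge\ c_V\frac N\Delta.$$

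The proof is in Appendix A. The first case is exceptional. For $V=\frac12x^\top Q_1x+x^\top By-\frac12y^\top Q_2y$, it occurs exactly when $Q_1B=BQ_2$. In the second case, taking $\Delta=N$ shows that the bounds of Cai et al. have the right order in $N$.

## 4 Analysis of the Asynchronous Dynamics

### 4.1 Biased Convergence on a General Network

**Theorem 2.** *There are absolute constants $c,C$ with the following property. Suppose Assumption 2 holds and*
$$\varepsilon_i:=\beta^{10}D\sigma_i^2\le c\qquad\text{for all }i.$$
*Let $\rho_t$ be the law of the asynchronous dynamics, started from a product $\rho_0$ of concentrated distributions. Then for all $t\ge0$,*
$$\mathsf{KL}(\rho_t\|\nu)\le C\beta^4e^{-t/2}\,\mathsf{KL}(\rho_0\|\nu)+C\sum_{i=1}^n\varepsilon_i^2.$$
*The dynamics has a unique stationary law $\rho_\infty$, and*
$$\mathsf{KL}(\rho_\infty\|\nu)\le C\beta^{20}D^2\sum_{i=1}^n\Big(\sum_{j=1}^nA_{ij}^2\Big)^2.$$

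The proof is in Appendix C, and it has two parts.

First, write the best response of site $i$ as a multiple of $e^{-\xi_i}\nu_i$, where $\xi_i$ is the centered field created by the other sites. To first order, updating site $i$ changes the density of $\nu$ by $-\xi_i(z_i)$. The zero-sum property gives $\sum_i\xi_i(z_i)=0$ in *every* configuration, so these changes cancel. We turn this into an entropy inequality whose error is quartic in the fields. In (2), the two contributions of a pair are weighted by the different generators $\mathcal L_X$ and $\mathcal L_Y$, which leaves the residual $\mathcal R$.

Second, we must bound the quartic error. For large $\beta$ we have no contraction estimate, and the natural Lyapunov function controls only a quadratic sum over sites. That would allow the fields to concentrate on a few sites. We rule this out by subtracting the linear response to the sampling noise and applying the Lyapunov function to what remains.

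### 4.2 Consequences for Two-Player Games and Finite Networks

**Corollary 3.** *Suppose Assumption 1 holds. Let $\Delta_0=C\kappa^{12}d$, and run (3) on any $\Delta$-regular bipartite graph with $\Delta\ge\Delta_0$.*

1. *For $1\le k\le N$, let $\rho^{(k)}_\infty$ be the stationary law of $k$ pairs $(x^i,y^i)$ with distinct uniformly random indices. Then*
$$\mathsf{KL}\big(\rho^{(k)}_\infty\,\big\|\,(\bar\nu^X\otimes\bar\nu^Y)^{\otimes k}\big)\le k\,(\Delta_0/\Delta)^2,\qquad \mathsf{KL}(\rho_\infty\|\bar\nu^{\mathbf Z})\le N(\Delta_0/\Delta)^2.$$
2. *Let $0<\epsilon\le1$, $N\ge2\Delta_0^2/\epsilon$ and $\Delta=\lceil\Delta_0\sqrt{2N/\epsilon}\,\rceil$. From the Gaussian initialization of Cai et al., $\mathsf{KL}(\rho_t\|\bar\nu^{\mathbf Z})\le\epsilon$ for all $t\ge2\log(C\kappa^8dN/\epsilon)$.*

On the complete graph, the first bound is $O(k/N^2)$, and it tends to zero even for $k=N$.

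In part 2, the expected number of updates is $2Nt$. Each update samples a strongly log-concave density whose potential has $\Delta$ terms. Errors of size $\delta$ in total variation per update add at most $2Nt\delta$ to the final total variation error, so a high-accuracy sampler can be used (Altschuler and Chewi, 2024). For fixed $d,\kappa,\epsilon$, the whole run involves $O(N^{3/2}\log N)$ particle-opponent pairs. One step on the complete graph involves $N^2$.

**Corollary 4.** *Consider a network of finite zero-sum games with $n$ sites, maximum degree $\Delta$, and $|V_{ij}|\le\beta/\Delta$, where $\beta\ge1$. If $\Delta\ge C\beta^{12}$, then*
$$\mathsf{KL}(\rho_\infty\|\nu)\le C\beta^{24}\,n/\Delta^2,$$
*whatever the numbers of actions.*

No symmetry is assumed here: every edge may carry a different game. Both corollaries are proved in Appendix C.6.

### 4.3 A Matching Lower Bound

**Theorem 5.** *Let $\tau=1$ and $V(x,y)=\frac12\|x\|^2+\frac1{10}\langle x,y\rangle-\frac12\|y\|^2$. On every $\Delta$-regular bipartite graph with $\Delta\ge d$, the stationary law of (3) satisfies*
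$$\mathsf{KL}(\rho_\infty\|\bar\nu^{\mathbf Z})\ge c\,Nd^2/\Delta^2.$$

The proof is in Appendix D.

The zero-sum sign is essential to Theorem 2. Suppose both players instead minimize $\frac12\|x\|^2+\frac1{10}\langle x,y\rangle+\frac12\|y\|^2$. The dynamics is then a Gibbs sampler for a Gaussian with precision $(I+B/(10\Delta))\otimes I_d$, where $B$ is the adjacency matrix of $G$. Its total bias is of order $d\,\mathrm{Tr}(B^2)/\Delta^2=2dN/\Delta$.

## 5 Discussion

The order of the updates changes the order of the total bias. Simultaneous Langevin updates generically leave a bias of second order in the interaction, and random one-at-a-time updates leave one of fourth order.

Three limits should be noted. Our exponent of $\kappa$ is not optimized, and it is worse than that of Cai et al. The results concern the law at one time, not trajectories. Finally, the asynchronous dynamics is not better for every game: the game in Theorem 5 has $\mathcal R\equiv0$, so (2) is unbiased for it.

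We leave open the sharp dependence on $\kappa$, and whether a diffusion using only gradients of $V$ can have total bias $O(1/N)$ for all games.

## Appendix A. Proof of Theorem 1 (Bias of the Simultaneous Dynamics)

Rescale $V$ and time so that $\tau=1$. In this appendix, $C$ may depend on $V$ and $\tau$, but not on $N$ or $G$. Put
$$\gamma_i=\frac1\Delta\sum_{j:\,i\sim j}\nabla_x\bar V(x^i,y^j),\qquad\gamma_j'=\frac1\Delta\sum_{i:\,i\sim j}\nabla_y\bar V(x^i,y^j).$$
The generator of (2) is
$$\mathcal L=\sum_i\big(\mathcal L_X^{(i)}-\gamma_i\cdot\nabla_{x^i}\big)+\sum_j\big(\mathcal L_Y^{(j)}+\gamma_j'\cdot\nabla_{y^j}\big).$$
For smooth bounded $F$ with bounded derivatives, integration by parts gives
$$\bar\nu^{\mathbf Z}(\mathcal LF)=\frac1\Delta\sum_{i\sim j}\bar\nu^{\mathbf Z}\big(F\,\mathcal R(x^i,y^j)\big).\tag{6}$$
If $\mathcal R\equiv0$, the left side vanishes for all test functions. The drift is Lipschitz, so Echeverría's theorem shows that $\bar\nu^{\mathbf Z}$ is stationary (Ethier and Kurtz, 1986, Theorem 4.9.17).

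Now suppose $\mathcal R\not\equiv0$. The function $\mathcal R$ is continuous and has mean zero in each variable separately. So there are centered functions $f,g$, each a $C_c^\infty$ function plus a constant, with
$$c_0:=\mathbb E[\mathcal R(X,Y)f(X)g(Y)]\ne0.$$
Let $P_{ij}=\mathbf 1_{i\sim j}/\Delta$, so that $\|P\|_{\rm op}\le1$. Take $F=\sum_{i,j}P_{ij}f(x^i)g(y^j)$. By centering, only matching edges contribute to (6). Together with stationarity, this gives
$$\bar\nu^{\mathbf Z}(\mathcal LF)=c_0N/\Delta,\qquad\rho^{\rm sim}_\infty(\mathcal LF)=0.\tag{7}$$

Write $\mathbf a_i=\mathcal L_Xf(x^i)$ and $\mathbf g_j=g(y^j)$. The $x$-derivatives contribute to $\mathcal LF$ the two terms
$$T_1=\langle\mathbf a,P\mathbf g\rangle,\qquad T_2=-\sum_i\nabla f(x^i)\cdot\gamma_i\,(P\mathbf g)_i.$$
The vectors $\mathbf a$, $\mathbf g$ and $\gamma=(\gamma_i)$ are $C$-Lipschitz functions of the configuration, in Euclidean norm. Under $\bar\nu^{\mathbf Z}$, each of $(P\mathbf g)_i$, $(P^\top\mathbf a)_j$ and $\gamma_i$ has $L^4$ norm at most $C/\sqrt\Delta$. Indeed, each is an average of $\Delta$ independent centered terms, conditionally on $x^i$ in the last case.

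Couple $\rho^{\rm sim}_\infty$ and $\bar\nu^{\mathbf Z}$ optimally, and let $w$ be their $W_2$ distance. Let a bar denote the value at the $\bar\nu^{\mathbf Z}$ sample, and $\delta$ the difference between the two values. Then
$$\delta T_1=\langle\delta\mathbf a,P\bar{\mathbf g}\rangle+\langle P^\top\bar{\mathbf a},\delta\mathbf g\rangle+\langle\delta\mathbf a,P\delta\mathbf g\rangle.$$
Since $\nabla f$ is bounded and Lipschitz,
$$|\delta T_2|\le C\big(\|\delta\gamma\|\|P\bar{\mathbf g}\|+\|\bar\gamma\|\|\delta\mathbf g\|+\|\delta\gamma\|\|\delta\mathbf g\|\big)+C\sum_i\|\delta x^i\|\,\|\bar\gamma_i\|\,|(P\bar{\mathbf g})_i|.$$
By Cauchy–Schwarz, $\mathbb E|\delta T_1|+\mathbb E|\delta T_2|\le C(w\sqrt{N/\Delta}+w^2)$. The $y$-derivatives obey the same bound. So (7) yields
$$|c_0|N/\Delta\le C\big(w\sqrt{N/\Delta}+w^2\big),$$
which forces $w^2\ge c_VN/\Delta$. The KL bound is Talagrand's inequality for the $(\alpha/\tau)$-strongly log-concave law $\bar\nu^{\mathbf Z}$. ∎

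## Appendix B. Technical Lemmas for a Single Site

In this appendix, $\nu$ is one concentrated distribution, and *centered* means of mean zero under $\nu$. For a centered Lipschitz function $h$, define
$$\psi(h)=\log\nu(e^{-h})\ge0,\qquad\pi_h=e^{-h-\psi(h)}\nu,\qquad\omega(h)=\nu\big(h^4e^{2|h|}\big).$$
By direct computation and Jensen's inequality,
$$\pi_h(h)=-\psi(h)-\mathsf{KL}(\pi_h\|\nu),\qquad\mathsf{KL}(\pi_h\|\nu)\le\log\nu(e^{-2h}).\tag{8}$$
For a $\theta$-sub-Gaussian variable $U$, Cauchy–Schwarz gives
$$\mathbb E\big[U^4e^{2|U|}\big]\le C\theta^4e^{4\theta^2}.\tag{9}$$

### B.1 Properties of the Quartic Functional

**Lemma 6.** *Let $h,h'$ be centered and Lipschitz.*

1. *We have $\omega(h+h')\le\omega(2h)+\omega(2h')$ and $\nu(e^{2|h|})\le e^2+\omega(h)$. For $\lambda\ge1$, $\omega(h)\le\lambda^{-4}\omega(\lambda h)$.*
2. *If $\mathrm{Lip}(h)\le\Lambda$, then $\omega(2h)\le C\Lambda^4e^{16\Lambda^2}$, and so $\log(1+\omega(2h))\le C\min(\Lambda^4,\Lambda^2)$.*
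3. *If $\omega(h)\le1$ and $r=d\pi_h/d\nu$, then $\nu((r-1+h)^2)\le4\omega(h)$.*

*Proof.* The first claim in part 1 is convexity of $x^4e^{2|x|}$, and the other two are pointwise bounds. Part 2 follows from (9).

For part 3, use $|e^{-h}-1+h|\le\frac12h^2e^{|h|}$. This gives $\psi(h)\le\nu(e^{-h}-1+h)\le\frac12\sqrt{\omega(h)}$. Now
$$r-1+h=(e^{-h}-1+h)-e^{-h}(1-e^{-\psi(h)}),$$
so its $L^2(\nu)$ norm is at most $\frac12(1+\sqrt{e^2+1})\sqrt{\omega(h)}\le2\sqrt{\omega(h)}$. ∎

### B.2 An Entropy Inequality with Quartic Error

**Lemma 7.** *Let $q$ be a probability density with respect to $\nu$, with $\nu(q\log q)<\infty$. Let $h$ be centered and Lipschitz, and $r=d\pi_h/d\nu$. Then*
$$\nu(r\log q)+\nu(qh)\le\tfrac12\nu(q\log q)+C\log(1+\omega(h)).$$

*Proof.* Suppose first that $\omega(h)>1$. By (8), $\nu(r\log q)\le\nu(r\log r)\le\log\nu(e^{2|h|})$. By (4), $\nu(qh)\le\frac12\nu(q\log q)+\frac12\log\nu(e^{2|h|})$. Lemma 6(1) finishes this case.

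Suppose now that $\omega(h)\le1$, and put $a=\sqrt q-1$. Then $\log q\le2a$, $q=1+2a+a^2$ and $2\nu(a)=-\nu(a^2)$. Therefore
$$\begin{aligned}\nu(r\log q)+\nu(qh)&\le2\nu\big((r-1+h)a\big)-\nu(a^2)+\nu(a^2h)\\&\le8\omega(h)+\nu\big(a^2(h-\tfrac12)\big),\end{aligned}$$
where we used $2xa\le2x^2+a^2/2$ and Lemma 6(3).

Put $\phi=(2h-1)_+$. Since $a^2\le q+1$, two applications of (4) give
$$\nu\big(a^2(h-\tfrac12)\big)\le\tfrac12\nu((q+1)\phi)\le\tfrac12\nu(q\log q)+\log\nu(e^\phi).$$
Finally, $e^\phi\le1+16h^4e^{2|h|}$. The total error is thus at most $24\,\omega(h)\le C\log(1+\omega(h))$. ∎

### B.3 Comparison Between Tilted Distributions

In the next lemma, the factor in front of $v^2$ is small even when $v$ is large. This is what allows strong interaction.

**Lemma 8.** *Let $\zeta,\ell$ be centered and Lipschitz, with $\mathrm{Lip}(\zeta)\le u+v$ for some $u,v\ge0$. Put $\xi=\zeta+\ell$, and suppose $\pi_\xi$ is concentrated. For every $\lambda$ above an absolute constant,*
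$$\|\pi_\xi-\pi_\zeta+\ell\nu\|_*^2\le CT,\qquad\text{where }T=\frac{v^2}\lambda+u^4+\frac{\omega(\lambda\ell)}\lambda.$$

*Proof.* Write $\Lambda=u+v$ and $w=\omega(\lambda\ell)$.

*Case 1: $\Lambda^2\le1/\lambda$ and $w\le1$.* By Lemma 6(1) and (2), both $\omega(\zeta)$ and $\omega(\xi)$ are at most $C\Lambda^4+16w/\lambda^4$. This is at most $1$ for large $\lambda$. The measure to be bounded equals
$$(\pi_\xi-\nu+\xi\nu)-(\pi_\zeta-\nu+\zeta\nu).$$
By (5) and Lemma 6(3), its squared norm is at most $C(\Lambda^4+w/\lambda^4)$. We conclude using $\Lambda^4\le8u^4+8v^2/\lambda$.

*Case 2: otherwise.* One of $w>1$, $v^2>1/(4\lambda)$ and $u^2>1/(4\lambda)$ holds. Each implies $\lambda^{-2}\le16T$. Hence also
$$\Lambda^2/\lambda\le2v^2/\lambda+u^4+\lambda^{-2}\le CT.$$

Let $J=\mathsf{KL}(\pi_\zeta\|\pi_\xi)+\mathsf{KL}(\pi_\xi\|\pi_\zeta)=(\pi_\zeta-\pi_\xi)(\ell)$. By Pinsker's inequality, $|\pi_\zeta-\pi_\xi|$ has total mass at most $\sqrt J$. Put $\phi=(\lambda|\ell|-1)_+$, so that $|\ell|\le(1+\phi)/\lambda$ and $\nu(e^\phi)\le1+w$. By (4),
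$$\lambda J\le\sqrt J+\mathsf{KL}(\pi_\zeta\|\nu)+\mathsf{KL}(\pi_\xi\|\nu)+2w.$$
By (8), $\mathsf{KL}(\pi_\zeta\|\nu)\le2\Lambda^2$. By (8), Cauchy–Schwarz and Jensen,
$$\mathsf{KL}(\pi_\xi\|\nu)\le\tfrac12\log\nu(e^{-4\zeta})+\tfrac12\log\nu(e^{4|\ell|})\le4\Lambda^2+\lambda^{-1}\log(e^2+w).$$
Thus $J\le C(\lambda^{-2}+\Lambda^2/\lambda+w/\lambda)\le CT$. By (5),
$$\|\pi_\xi-\pi_\zeta\|_*^2\le2J\le CT,\qquad\|\ell\nu\|_*^2\le\nu(\ell^2)\le\lambda^{-2}(1+w)\le CT.\qquad∎$$

**Lemma 9.** *Let $\pi$ be concentrated, and $\pi'\propto e^b\pi$ with $\mathrm{Lip}(b)\le u$. If $\mathrm{Lip}(\phi)\le\theta$, then*
$$\Gamma(\phi):=\log\pi'\big(e^{\phi-\pi'(\phi)}\big)\le C\big(\theta^2+\theta u\mathbf 1_{u>1}\big).$$

*Proof.* Center $b$ and $\phi$ under $\pi$. Since $\pi(e^b)\ge1$, we have $\pi'(e^{\pm\phi})\le e^{(\theta+u)^2/2}$. Since $-\pi'(\phi)\le\log\pi'(e^{-\phi})$, it follows that $\Gamma(\phi)\le(\theta+u)^2$. There are three cases.

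- If $\theta\ge\max(u,1)$, this bound is at most $4\theta^2$.
- If $u>1$ and $0<\theta<u$, convexity gives $\Gamma(\phi)\le\frac\theta u\Gamma(\frac u\theta\phi)\le4\theta u$.
- If $u\le1$ and $0<\theta<1$, then $U=(\phi-\pi'(\phi))/\theta$ satisfies $\pi'(e^{|U|})\le2e^4$. The inequality $e^{\theta U}\le1+\theta U+\theta^2e^{|U|}$ gives $\Gamma(\phi)\le2e^4\theta^2$. ∎

## Appendix C. Proofs for the Asynchronous Dynamics

Throughout C.1–C.5 we assume the hypotheses of Theorem 2. At site $i$, the symbols $\psi$, $\pi_h$ and $\omega$ refer to $\nu_i$. Put
$$H_t=\mathsf{KL}(\rho_t\|\nu),\qquad S=D^2\sum_i\sigma_i^4.$$
We may assume $H_0<\infty$. For vectors indexed by sites, $|\cdot|$ is the Euclidean norm. Since $A$ is symmetric with row sums at most $\beta$, its operator norm on every $\ell^p$ is at most $\beta$.

### C.1 Properties of the Interaction Operator

Let $\bar V_{ij}$ be $V_{ij}$ doubly centered under $\nu_i\otimes\nu_j$. Then $\bar V_{ij}(x,y)=-\bar V_{ji}(y,x)$.

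Put $s_i(x)=\int\mathsf d(x,x')\,\nu_i(dx')$. By Assumption 2(1), $\bar V_{ij}(x,\cdot)$ is $A_{ij}s_i(x)$-Lipschitz, and $|\bar V_{ij}(x,y)|\le A_{ij}s_i(x)s_j(y)$. The function $s_i$ is $1$-Lipschitz with mean at most $\sqrt D$, so
$$\nu_i\big(e^{s_i^2/(8D)}\big)\le C.\tag{10}$$

For a vector $\gamma$ of signed measures with finite first moments, define
$$(K\gamma)_i(x)=\sum_j\int\bar V_{ij}(x,y)\,\gamma_j(dy).$$
Each $(K\gamma)_i$ is centered, $K\nu=0$, and $\Phi_i(\mu)=\pi_{(K\mu)_i}$. The operator $K$ is skew:
$$\sum_i\gamma_i'\big((K\gamma)_i\big)=-\sum_i\gamma_i\big((K\gamma')_i\big).\tag{11}$$
If every $\gamma_j$ has mass zero, then
$$\mathrm{Lip}\big((K\gamma)_i\big)\le\sum_jA_{ij}\|\gamma_j\|_*.\tag{12}$$

The *field* of a configuration $z$ is $\xi=K\delta_z$. The function $\xi_i$ does not depend on $z_i$, and site $i$ is redrawn from $\pi_{\xi_i}$. Taking $\gamma=\gamma'=\delta_z$ in (11) gives
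$$\sum_i\xi_i(z_i)=0.\tag{13}$$

### C.2 Time Derivative of the KL Divergence

**Lemma 10.** *$H_t$ is locally absolutely continuous, and for almost every $t$,*
$$\frac{d}{dt}H_t\le-\frac12H_t+C\sum_i\mathbb E\log\big(1+\omega(\xi_i(t))\big).$$

*Proof.* Let $f_t=d\rho_t/d\nu$ and $r_i=d\pi_{\xi_i}/d\nu_i$. Let $E_i$ integrate out $z_i$ against $\nu_i$. One update acts on densities by $Qf=\frac1n\sum_ir_iE_if$, and $f_t=e^{nt(Q-I)}f_0$.

We first justify differentiation. Write $H(f)=\nu(f\log f)$. Convexity, the chain rule and (8) give
$$H(Qf)\le H(f)+2\max_i\nu\big(f\,\mathrm{Lip}(\xi_i)^2\big).$$
Since $\mathrm{Lip}(\xi_i)\le\sum_jA_{ij}s_j(z_j)$, (4) and (10) bound the right side by $C'(1+H(f))$, with $C'$ depending on the game. So $H(f_t)$ and $H(Qf_t)$ are locally bounded in $t$.

Now $\partial_t(f_t\log f_t)=n(Qf_t-f_t)(1+\log f_t)$. Its positive part is integrable against $dt\,d\nu$ on bounded time intervals, because $a\log_+b\le a\log_+a+b\log_+b$. Tonelli's theorem and the finiteness of $H_t$ then give absolute integrability, and hence absolute continuity.

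Let $q_i=f_t/E_if_t$ be the conditional density of $z_i$ given the other sites. Both $q_i$ and $r_i$ integrate to one in $z_i$, so
$$\frac d{dt}H_t=\sum_i\mathbb E\big[\nu_i(r_i\log q_i)-\nu_i(q_i\log q_i)\big].$$
By (13), $\sum_i\mathbb E[\nu_i(q_i\xi_i)]=0$. Add this sum to the right side and apply Lemma 7 at each site. The claim follows from tensorization of entropy, $H_t\le\sum_i\mathbb E[\nu_i(q_i\log q_i)]$. ∎

### C.3 Bound on the Linear Part of the Field

Let $\mu_j(t)$ be the distribution from which the current value $z_j(t)$ was drawn. Before the first ring at $j$, it is the $j$th factor of $\rho_0$. Define the *sampling noise*
$$m=K(\delta_z-\mu),\qquad\text{so that}\qquad\xi=K\mu+m.$$

Let $\mathbb H$ be the direct sum of the centered subspaces of $L^2(\nu_i)$. For $f\in\mathbb H$, put $\mathsf Kf=K((f_j\nu_j)_j)$. By (5) and (12),
$$\|\mathsf Kf\|_{\mathbb H}^2\le\sum_i\mathrm{Lip}\big((\mathsf Kf)_i\big)^2\le\beta^2\|f\|_{\mathbb H}^2.\tag{14}$$
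By (11), $\mathsf K$ is skew-adjoint, so $U_s=e^{-s\mathsf K}$ is an isometry. Define
$$b(t)=-\int_0^te^{-s}\,\mathsf KU_s\,m(t-s)\,ds,\qquad\ell=m+b.$$
Then
$$\dot b=-b-\mathsf K\ell,\qquad b(0)=0.\tag{15}$$
Thus $\ell$ is the response of the linearized system to the sampling noise.

**Lemma 11.** *If $\lambda\ge1$ and $\lambda^2\beta^2\sigma_i^2D\le1/256$, then for all $t$,*
$$\mathbb E\,\omega(\lambda\ell_i(t))\le C\lambda^4\beta^4\sigma_i^4D^2.$$

*Proof.* Fix a time and deterministic Lipschitz functions $\phi_j$. We claim that
$$\sum_j(\delta_{z_j}-\mu_j)(\phi_j)\quad\text{is}\quad\Big(\sum_j\mathrm{Lip}(\phi_j)^2\Big)^{1/2}\text{-sub-Gaussian.}\tag{16}$$
To see this, condition on the clocks and order the sites by their last draw, ordering initial draws arbitrarily. Given all earlier draws, $\mu_j$ is known and concentrated, and $z_j$ has law $\mu_j$. Bounding the conditional moment generating functions one at a time proves (16).

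Fix an action $x$ of site $i$. By (16), $m_i(x)$ is $\sigma_is_i(x)$-sub-Gaussian. For deterministic $f\in\mathbb H$, (11) gives
$$\langle f,m\rangle_{\mathbb H}=-\sum_j(\delta_{z_j}-\mu_j)\big((\mathsf Kf)_j\big).$$
By (14) and (16), this is $\beta\|f\|_{\mathbb H}$-sub-Gaussian.

The vector $f^x=(\bar V_{ij}(x,\cdot))_j$ has norm at most $\sigma_is_i(x)$, and $(\mathsf KU_sm)_i(x)=\langle U_{-s}f^x,m\rangle_{\mathbb H}$. Since $U_{-s}$ is an isometry, Jensen's inequality in $s$ shows that $b_i(x)$ is $\beta\sigma_is_i(x)$-sub-Gaussian. By Hölder's inequality, $\ell_i(x)$ is $2\beta\sigma_is_i(x)$-sub-Gaussian. Now (9) and (10) give
$$\mathbb E\,\omega(\lambda\ell_i)\le C\lambda^4\beta^4\sigma_i^4\,\nu_i\big(s_i^4e^{s_i^2/(16D)}\big)\le C\lambda^4\beta^4\sigma_i^4D^2.\qquad∎$$

### C.4 Bound on the Full Field

**Lemma 12.** *For all $t\ge0$,*
$$\sum_i\mathbb E\log\big(1+\omega(\xi_i(t))\big)\le C\beta^4e^{-4t/5}H_0+C\beta^{20}S.$$

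*Proof.* **(1) Setup.** Define the nonlinear parts of the field and of the response by
$$\zeta=\xi-\ell=K\mu-b,\qquad\eta_j=\pi_{\xi_j}-\nu_j+\ell_j\nu_j.$$
Put $p_j=\|\eta_j\|_*$ and $g_j=\|\ell_j\|_{L^2(\nu_j)}$. Let $\hat p_j$ and $\hat g_j$ be their values just before the last ring at $j$. Before the first ring, set $\hat p_j=\|\mu_j(0)-\nu_j\|_*$ and $\hat g_j=0$. By (5),
$$\|\pi_{\xi_j}-\nu_j\|_*\le p_j+g_j,\qquad\|\mu_j-\nu_j\|_*\le\hat p_j+\hat g_j.$$
Define also
$$\tilde g(t)=\int_0^te^{-(t-s)}g(s)\,ds,\qquad u=A(g+\hat g+\tilde g),\qquad v=A\hat p.$$
By (12) and (15),
$$\mathrm{Lip}(b_i)\le u_i,\qquad\mathrm{Lip}(\zeta_i)\le u_i+v_i.\tag{17}$$

All these quantities have moments of every order, locally uniformly in time. Indeed, one update multiplies any fixed moment of $1+\sum_j(s_j(z_j)+\|\mu_j-\nu_j\|_*)$ by at most a constant, and the number of updates is Poisson. So Dynkin's formula applies below.

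Lemma 11 with $\lambda=1$ gives $\mathbb Eg_j^4\le C\beta^4\sigma_j^4D^2$. The same bound holds for $\tilde g_j$ by Jensen's inequality. It holds for $\hat g_j$ because $\frac d{dt}\mathbb E\hat g_j^4=\mathbb Eg_j^4-\mathbb E\hat g_j^4$. Therefore
$$\mathbb E\sum_iu_i^4\le C\beta^8S,\qquad\mathbb E\sum_j\sigma_j^2(g_j^2+\hat g_j^2)\le C\beta^2S.\tag{18}$$

**(2) Drift of the Lyapunov function.** Let $\Psi=\sum_i\psi(\zeta_i)$. A ring at $j$ replaces $\mu_j$ by $\pi_{\xi_j}$. This adds to $\zeta_i$ the function
$$\phi_{ij}=\int\bar V_{ij}(\cdot,y)\,(\pi_{\xi_j}-\mu_j)(dy),$$
and changes $\psi(\zeta_i)$ by $\log\pi_{\zeta_i}(e^{-\phi_{ij}})$. Between rings, $\dot\zeta=-\dot b$. By (15),
$$\sum_j\phi_{ij}-\dot b_i=-\zeta_i+(K\eta)_i.$$
The derivative of $\psi$ at $h$ in the direction $\phi$ is $-\pi_h(\phi)$. Hence
$$\frac d{dt}\mathbb E\Psi=\mathbb E\Big[\sum_i\pi_{\zeta_i}(\zeta_i)-\sum_i\pi_{\zeta_i}\big((K\eta)_i\big)+I\Big],\tag{19}$$
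where the jump correction is
$$I=\sum_{i,j}\log\pi_{\zeta_i}\big(e^{-\phi_{ij}+\pi_{\zeta_i}(\phi_{ij})}\big).$$

Put $R_i=\pi_{\xi_i}-\pi_{\zeta_i}+\ell_i\nu_i$ and $|R|^2=\sum_i\|R_i\|_*^2$. Then $\pi_{\zeta_i}=\nu_i+\eta_i-R_i$. By (8) and (5), the first sum in (19) satisfies
$$\sum_i\pi_{\zeta_i}(\zeta_i)\le-\Psi-\tfrac12\sum_i\|\eta_i-R_i\|_*^2\le-\Psi-\tfrac14|p|^2+\tfrac12|R|^2.$$
In the second sum, $\nu$ contributes zero by centering, and $\eta$ contributes zero by (11). So (12) gives
$$\Big|\sum_i\pi_{\zeta_i}\big((K\eta)_i\big)\Big|=\Big|\sum_iR_i\big((K\eta)_i\big)\Big|\le\beta|R||p|\le\tfrac18|p|^2+2\beta^2|R|^2.$$
We obtain
$$\frac d{dt}\mathbb E\Psi\le\mathbb E\big[-\Psi-\tfrac18|p|^2+3\beta^2|R|^2+I\big].\tag{20}$$

**(3) The remainder.** Each $\pi_{\xi_i}$ is a best response, so it is concentrated. By (17), Lemma 8 applies at every site. Take $\lambda=C_0\beta^4$, with $C_0$ a large absolute constant. Then choose $c$ in Theorem 2 so small that
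$$\lambda^2\beta^2\sigma_i^2D=C_0^2\varepsilon_i\le1/256.$$
Using $|v|\le\beta|\hat p|$, (18) and Lemma 11, we get
$$\begin{aligned}3\beta^2\,\mathbb E|R|^2&\le\frac{C\beta^4}\lambda\,\mathbb E|\hat p|^2+C\beta^{10}S+C\beta^6\lambda^3S\\&\le\tfrac1{100}\mathbb E|\hat p|^2+C\beta^{18}S.\end{aligned}\tag{21}$$

**(4) The jump correction.** We have $\pi_{\zeta_i}\propto e^{b_i}\Phi_i(\mu)$, and $\Phi_i(\mu)$ is concentrated. Also
$$\mathrm{Lip}(\phi_{ij})\le\theta_{ij}:=A_{ij}(p_j+\hat p_j+g_j+\hat g_j),\qquad\sum_j\theta_{ij}\le\big(A(p+\hat p)\big)_i+u_i.$$
Lemma 9 and (17) therefore give
$$I\le C\sum_j\sigma_j^2\big(p_j^2+\hat p_j^2+g_j^2+\hat g_j^2\big)+C\sum_i\Big(u_i^2\big(A(p+\hat p)\big)_i+u_i^4\Big).$$
The mixed term is at most $C\beta(\sum_iu_i^4)^{1/2}(|p|+|\hat p|)$. Since $\sigma_j^2\le c$, Young's inequality and (18) show that, for small $c$,
$$\mathbb EI\le\tfrac1{100}\mathbb E\big(|p|^2+|\hat p|^2\big)+C\beta^{10}S.\tag{22}$$

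**(5) Combining the bounds.** Let $\mathcal E=\mathbb E[\Psi+\frac1{10}|\hat p|^2]$. We have $\frac d{dt}\mathbb E|\hat p|^2=\mathbb E|p|^2-\mathbb E|\hat p|^2$. Adding one tenth of this to (20), and using (21) and (22), gives
$$\dot{\mathcal E}\le-\tfrac45\mathcal E+C\beta^{18}S.$$
At time zero, (5) gives $|\hat p|^2\le2H_0$. Also $\zeta(0)=K\mu(0)$, so $\Psi\le\frac12|A\hat p|^2\le\beta^2H_0$. Hence
$$\mathbb E|v(t)|^2\le10\beta^2\mathcal E(t)\le C\beta^4e^{-4t/5}H_0+C\beta^{20}S.$$
Finally, Lemma 6 and (17) give
$$\log(1+\omega(\xi_i))\le\log(1+\omega(2\zeta_i))+\omega(2\ell_i)\le C(v_i^2+u_i^4)+\omega(2\ell_i).$$
Sum over $i$, and apply (18) and Lemma 11 with $\lambda=2$. ∎

### C.5 Proof of Theorem 2 (Biased Convergence on a General Network)

Lemmas 10 and 12 give
$$\dot H_t\le-\tfrac12H_t+C\beta^4e^{-4t/5}H_0+C\beta^{20}S.$$
Integrating proves the first claim, since $\beta^{20}S=\sum_i\varepsilon_i^2$.

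Now start from $\rho_0=\nu$. By convexity, the averages $\bar f_T=\frac1T\int_0^Tf_t\,dt$ have entropy at most $C\beta^{20}S$. They are therefore uniformly integrable, and have a weak limit point $f_\infty$ in $L^1(\nu)$ as $T\to\infty$. The operator $Q$ is bounded on $L^1(\nu)$, and
$$(Q-I)\bar f_T=\frac{f_T-f_0}{nT}\to0.$$
So $\rho_\infty=f_\infty\nu$ is stationary. Its entropy bound follows from weak lower semicontinuity.

From any configuration, updating the sites once each in order produces a law with a positive density with respect to $\nu$. The chain is thus $\nu$-irreducible, and has at most one stationary law. This last argument does not use the bound on $\varepsilon_i$. ∎

### C.6 Proofs of Corollaries 3 and 4

*Proof of Corollary 3.* Take $n=2N$ sites and $\mathsf d(x,x')=\sqrt{\alpha/\tau}\,\|x-x'\|$. On each edge, give the $x$-site the cost $V/(\tau\Delta)$ and the $y$-site its negative.

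Best responses are $(\alpha/\tau)$-strongly log-concave, hence concentrated for $\mathsf d$. By regularity of $G$, $\bar\nu^{\mathbf Z}$ is an equilibrium. So Assumption 2 holds with
$$A_{ij}=\kappa/\Delta\ \text{ on edges},\qquad\beta=\kappa,\qquad\sigma_i^2=\kappa^2/\Delta,\qquad D=2d.$$
Then $\varepsilon_i=2\kappa^{12}d/\Delta$, and Theorem 2 bounds the total bias by $N(\Delta_0/\Delta)^2$.

Randomly permuting the $N$ pairs does not increase this divergence, and it makes the law exchangeable. For an exchangeable law, the increments of the $k$-pair divergence are nondecreasing in $k$, by the chain rule. So the $k$-pair divergence is at most $k/N$ times the total. This proves part 1.

The initialization of Cai et al. draws the particles independently from Gaussians with covariance $\frac\tau LI$, centered at an approximate saddle point. They show that it has KL divergence at most $12\kappa^4d$ per pair. These Gaussians are concentrated for $\mathsf d$, so Theorem 2 gives
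$$\mathsf{KL}(\rho_t\|\bar\nu^{\mathbf Z})\le C\kappa^8dNe^{-t/2}+N(\Delta_0/\Delta)^2.$$
Each term is at most $\epsilon/2$ under the choices in part 2. ∎

*Proof of Corollary 4.* Use the metric $\mathsf d(x,x')=2\cdot\mathbf 1_{x\ne x'}$. Every distribution is concentrated, and an equilibrium exists by Brouwer's theorem. We may take $A_{ij}=\|V_{ij}\|_\infty$ and $D=4$. Then $\varepsilon_i\le4\beta^{12}/\Delta$, and Theorem 2 applies. ∎

## Appendix D. Proof of Theorem 5 (Lower Bound for the Asynchronous Dynamics)

Put $\theta=1/10$. Here $\bar\nu^{\mathbf Z}$ is the standard Gaussian. Let $\bar y^i$ be the average of the neighbors of $x^i$, and $\bar x^j$ the average of the neighbors of $y^j$. The updates are
$$x^i\leftarrow g-\theta\bar y^i,\qquad y^j\leftarrow g+\theta\bar x^j,$$
where $g$ is a fresh standard Gaussian vector, which we call the *seed* of the update.

Run the clocks from time $-\infty$. Unrolling the updates writes each particle as a series in the seeds, which converges geometrically in $L^2$. This constructs the stationary process, whose law is unique by Appendix C.5. Given the clocks, the process is centered Gaussian, and its $d$ coordinates are independent and identically distributed.

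**(1) Conditional covariances.** Work with one coordinate, given the clocks. Every neighbor average is the sum of two terms. The first is the average of $\Delta$ distinct seeds. The second is $\pm\theta$ times an average of earlier neighbor averages. Iterating this decomposition gives two bounds:

- Every neighbor average has standard deviation at most $1/((1-\theta)\sqrt\Delta)$. Its second term therefore has standard deviation at most $1/(9\sqrt\Delta)$.
- Its covariance with any one seed is at most $1/((1-\theta)\Delta)$ in absolute value.

Fix $i$, and let $s<0$ be the time of the last update of $x^i$ before time $0$. Then $x^i(0)=g-\theta\bar y^i(s)$, whose variance lies in $[1,2]$. Put $\chi=\mathrm{Cov}(x^i(0),\bar y^i(0))$. The two bounds give $|\chi|\le2/\Delta$.

The number of neighbors of $x^i$ updated during $(s,0]$ is uniform on $\{0,\dots,\Delta\}$. So with probability at least $1/4$, it is at most $\Delta/4$. On this event, the first terms of $\bar y^i(s)$ and $\bar y^i(0)$ share at least $3\Delta/4$ seeds. Thus
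$$\mathrm{Cov}\big(\bar y^i(s),\bar y^i(0)\big)\ge\frac1\Delta\Big(\frac34-\frac29-\frac1{81}\Big)\ge\frac1{2\Delta}.$$
Only the updated neighbors can depend on $g$, so
$$\big|\mathrm{Cov}\big(g,\bar y^i(0)\big)\big|\le\frac14\cdot\frac\theta{(1-\theta)\Delta}=\frac1{36\Delta}.$$
On this event, therefore, $\chi\le\frac1{36\Delta}-\frac1{20\Delta}=-\frac1{45\Delta}$. Averaging over the clocks gives $\mathbb E\chi^2\ge c/\Delta^2$.

**(2) Moments.** Return to $d$ coordinates at time $0$. With variances taken per coordinate, Wick's formula gives
$$\mathbb E\big[\langle x^i,\bar y^i\rangle^2\,\big|\,\text{clocks}\big]=d\,\mathrm{Var}(x^i)\,\mathrm{Var}(\bar y^i)+d(d+1)\chi^2.$$
Since $\mathrm{Var}(x^i)\ge1$,
$$\mathbb E\big[\langle x^i,\bar y^i\rangle^2-\|\bar y^i\|^2\big]\ge c\,d^2/\Delta^2.\tag{23}$$
For $\Delta\ge d$, the conditional second moment above is at most $Cd/\Delta$. The $L^4$ and $L^2$ norms of a quadratic polynomial in Gaussians are comparable. Cauchy–Schwarz then gives
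$$\mathbb E\big[\|\bar y^i\|^2\langle x^i,\bar y^i\rangle^2\big]\le C\,d^2/\Delta^2.\tag{24}$$

**(3) A test function.** For $\lambda>0$, let
$$\phi_i=\frac{\lambda\langle x^i,\bar y^i\rangle^2}{2(1+\lambda\|\bar y^i\|^2)}-\frac12\log\big(1+\lambda\|\bar y^i\|^2\big).$$
As a function of $x^i$, this is the log-density of $\mathcal N(0,I+\lambda\bar y^i(\bar y^i)^\top)$ relative to $\mathcal N(0,I)$. Integrating over the $x$-particles first gives $\bar\nu^{\mathbf Z}(e^{\sum_i\phi_i})=1$. Moreover,
$$\phi_i\ge\frac\lambda2\big(\langle x^i,\bar y^i\rangle^2-\|\bar y^i\|^2\big)-\frac{\lambda^2}2\|\bar y^i\|^2\langle x^i,\bar y^i\rangle^2.$$
By (4), (23) and (24),
$$\mathsf{KL}(\rho_\infty\|\bar\nu^{\mathbf Z})\ge\sum_{i=1}^N\mathbb E\phi_i\ge(c\lambda-C\lambda^2)\,\frac{Nd^2}{\Delta^2}.$$
Taking $\lambda$ to be a small absolute constant completes the proof. ∎
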